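\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\CCb}{\overline{\mathbb{C}}}
\newcommand{\la}{\lambda}
\newcommand{\orb}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\POL}{\mathrm{POL}}
\DeclareMathOperator{\codim}{codim}

\title{On the boundary of bundles of complex matrix pencils\\ and matrix polynomials: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two complex $m\times n$ matrix polynomials of grade $d$ lie in the same bundle if their eigenstructures agree after a one-to-one relabelling of the eigenvalues. De Ter\'an, Dopico, Koval, and Pagacz proved that the closure of a bundle is obtained by adding to it finitely many bundles, each of strictly smaller dimension. They also characterized the inclusions between bundle closures by coalescence of eigenvalues. We give a short proof of both theorems, for all sizes and grades. We describe orbit closures of pencils by staircase forms, and we show that this description is compatible with relabelling the eigenvalues by checking it on a single Kronecker block. The dimension inequality then follows from Chevalley's theorem. The proof needs neither the majorization criterion for orbit closures nor a formula for the codimension of an orbit.
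\end{abstract}

\section{Introduction}

Fix integers $m,n\geq1$ and $d\geq0$. An $m\times n$ \emph{matrix polynomial of grade $d$} is an expression
\begin{equation}\label{poly}
P(\la)=A_0+\la A_1+\cdots+\la^dA_d,\qquad A_0,\dots,A_d\in\CC^{m\times n},
\end{equation}
in which any coefficient may vanish. For $d=1$ it is called a \emph{pencil}. The polynomials of this size and grade that share the eigenstructure of $P$ make up its \emph{orbit} $\orb(P)$. If the eigenvalues are free to move, as long as they stay distinct, one gets its \emph{bundle} $\cB(P)$. The closure $\overline\cB(P)$ thus consists of the polynomials that acquire the eigenstructure of $P$, up to the position of the eigenvalues, under arbitrarily small perturbations.

The theorem that concerns us says that $\overline\cB(P)\setminus\cB(P)$ is a finite union of bundles, all of dimension smaller than that of $\cB(P)$. For orbits of an algebraic group the analogous statement is classical \cite[\S8.3]{Hump75}. For bundles there are two obstacles. First, strict equivalence does not move eigenvalues, so it is not clear that a bundle which meets $\overline\cB(P)$ is contained in it. Second, the dimension of a bundle is defined as the dimension of an orbit plus the number of distinct eigenvalues, and the latter number can go up in the limit.

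The theorem was reached in the following stages.
\begin{itemize}
\item Orbit closures of pencils were determined by Pokrzywa \cite{Pokr86}, whose criterion was put in terms of majorizations by de Hoyos \cite{Hoyo90}. Demmel and Edelman \cite{DeEd95} computed the codimensions of the orbits. Covering relations for orbits and bundles are given in \cite{EdEK99} for pencils and in \cite{DJKV20} for polynomials.
\item De Ter\'an and Dopico \cite{DD23} overcame the first obstacle for pencils. They combined the majorization criterion with rank estimates for block matrices attached to coalescing eigenvalues.
\item De Ter\'an, Dopico, Koval, and Pagacz \cite{DDKP} overcame the second one. They rewrote the formula of \cite{DeEd95} in terms of Weyr characteristics and, by a case analysis based on the majorization criterion, showed that a bundle of maximal dimension among those meeting an orbit closure has no new eigenvalues. They then passed to higher grades using perturbation results from \cite{DmDo17,DJKV20}. The later note \cite{DDP26} applies the same formula and majorizations to the dimension inequality for orbits.
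\end{itemize}
We know of no other proof. The one given here uses none of the results just listed. It has three steps.
\begin{itemize}
\item The closure of the orbit of a pencil is the set of pencils that admit a certain block triangular (staircase) form (Lemma \ref{orbit_lem}). Admitting such a form is compatible with relabelling the eigenvalues (Lemma \ref{relabel_lem}). This removes the first obstacle, and it also gives the characterization by coalescence.
\item The dimension assigned to the bundle of a pencil is the dimension of its closure as an irreducible algebraic set (Proposition \ref{dim_prop}). To see this, one only needs to know that all orbits in a bundle have the same dimension, and not what this dimension is. This removes the second obstacle.
\item A transversality computation carries everything over to higher grades (Lemma \ref{transfer_lem}).
\end{itemize}
The outcome is Theorems \ref{pencil_th} and \ref{poly_th}, which contain the three theorems proved in \cite[\S4]{DDKP}. Apart from basic facts on manifolds and group actions, we take for granted only the Kronecker canonical form, the eigenstructure of the companion pencil, and one textbook theorem of algebraic geometry.

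Several of the ideas have a history. The staircase form and the deflation step behind it are due to Van Dooren \cite{VanD79}, and they were used to count dimensions in \cite{DeEd95}. Reineke \cite{Rein03} described orbit closures by flags of subrepresentations for Dynkin quivers, and Lemma \ref{orbit_lem} is a statement of the same kind for pencils. The splitting of a subspace along a direct sum in Lemma \ref{relabel_lem} is a standard device for quiver Grassmannians \cite[\S3.3]{CaCh06}. Bundles of pencils are the decomposition classes of the Kronecker quiver, which were studied as algebraic varieties by Bongartz and Dudek \cite{BoDu01}, and we claim no novelty for their irreducibility. A counting result over finite fields in the spirit of Lemma \ref{relabel_lem} is due to Hubery \cite{Hube10}. Finally, Lemma \ref{transfer_lem} is essentially known \cite{VaDe83,DmDo17,DJKV20}, and we include a proof for completeness. Our contribution is Lemma \ref{relabel_lem} and the way in which these tools are combined.

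Section \ref{notation_sec} fixes the notation and states the quoted results. Section \ref{stair_sec} treats staircase forms. The theorems are proved in Section \ref{main_sec}, first for pencils and then for polynomials, and Section \ref{conclusions_sec} contains some closing remarks.

\section{Basic notions and notation}\label{notation_sec}

We write $\CCb=\CC\cup\{\infty\}$ for the Riemann sphere and $\POL_d^{m\times n}$ for the vector space of the polynomials \eqref{poly}. Closures are Euclidean and dimensions are complex. Blocks with no rows or no columns are allowed.

The \emph{eigenstructure} of $P$ is formed by its right and left minimal indices and by the partial multiplicities of its eigenvalues in $\CCb$ (see \cite{DeDM14}). The set of eigenvalues is $\Lambda(P)$. We record the eigenstructure by the \emph{Weyr characteristics}
\[
r(P)=(r_0,r_1,\dots),\qquad \ell(P)=(\ell_0,\ell_1,\dots),\qquad W(\mu,P)=(W_1,W_2,\dots).
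\]
Here $r_i$, $\ell_i$, and $W_i$ count, respectively, the right minimal indices, the left minimal indices, and the partial multiplicities at $\mu$ that are at least $i$.

Given a map $\psi:\CCb\to\CCb$, let $\orb_\psi(P)$ be the set of all $Q\in\POL_d^{m\times n}$ with
\[
r(Q)=r(P),\qquad \ell(Q)=\ell(P),\qquad W(\mu,Q)=\bigcup_{\psi(\mu')=\mu}W(\mu',P)\quad\text{for all }\mu\in\CCb.
\]
The union merges lists in non-increasing order, keeping repetitions. This is \emph{coalescence of eigenvalues}, and $\orb_\psi(P)$ is the orbit written $\orb(\psi_c(P))$ in \cite{DD23,DDKP}. The orbit $\orb(P)$ corresponds to the identity map, and the bundle is
\[
\cB(P)=\bigcup_{\varphi\text{ bijective}}\orb_\varphi(P).
\]
The bundles partition $\POL_d^{m\times n}$. Orbits are submanifolds (for $d\geq2$ this is part of Lemma \ref{transfer_lem}), and, as in \cite{DDKP}, we set
\begin{equation}\label{dimdef}
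\dim\cB(P):=\dim\orb(P)+\#\Lambda(P).
\end{equation}
Codimensions are taken in $\POL_d^{m\times n}$.

For a pencil $L=A+\la B$ we put $L(\infty):=B$. The group $G=\mathrm{GL}_m(\CC)\times\mathrm{GL}_n(\CC)$ acts on $m\times n$ pencils by $(X,Y)\cdot L=XLY^{-1}$. Pencils related in this way are \emph{(strictly) equivalent}, written $L\sim M$. By Kronecker's theorem \cite[Ch.~XII]{Gant59}, every pencil is equivalent to a direct sum, unique up to order, of blocks
\[
J_k(\mu)=(\la-\mu)I_k+N_k,\qquad J_k(\infty)=I_k+\la N_k,\qquad R_k=\la\,[\,0\ \ I_k\,]-[\,I_k\ \ 0\,],\qquad R_k^\top.
\]
Here $N_k$ is the upper triangular nilpotent Jordan block of order $k\ge1$, and $R_k$ has size $k\times(k+1)$, with $k\geq0$. This sum is the \emph{Kronecker canonical form} (KCF). The subscripts of the blocks $J_k(\mu)$, $R_k$, and $R_k^\top$ are the partial multiplicities at $\mu$, the right minimal indices, and the left minimal indices. So each $\orb_\psi(L)$ is a single $G$-orbit, and there are finitely many bundles of pencils of each size. We use two standard consequences of the KCF.
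\begin{itemize}
\item[(K1)] A $k\times(k+1)$ pencil is equivalent to $R_k$ if and only if it has rank $k$ at every point of $\CCb$. As $\CCb$ is compact, the orbits of $R_k$ and $R_k^\top$ are open.
\item[(K2)] Transforming the pair $(A,B)$ by an invertible $2\times2$ matrix of scalars changes the KCF only by moving the eigenvalues by a M\"obius transformation. Every M\"obius transformation arises in this way.
\end{itemize}

For $d\geq2$, the \emph{companion pencil} of \eqref{poly} is
\begin{equation}\label{companion}
\cC_P=\begin{bmatrix}F_P\\ K\end{bmatrix},\qquad
F_P=\begin{bmatrix}\la A_d+A_{d-1}&A_{d-2}&\cdots&A_0\end{bmatrix},\qquad K=R_{d-1}\otimes I_n .
\end{equation}
It has the same eigenvalues, partial multiplicities, and left minimal indices as $P$, and its right minimal indices are those of $P$ increased by $d-1$ \cite[Th.~5.3]{DeDM14}. Hence the affine map $c:Q\mapsto\cC_Q$, defined on $\POL_d^{m\times n}$, satisfies
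\begin{equation}\label{preimages}
c^{-1}(\orb_\psi(\cC_P))=\orb_\psi(P)\qquad\text{and}\qquad c^{-1}(\cB(\cC_P))=\cB(P).
\end{equation}

Finally, we need Chevalley's theorem and the theorem on the dimension of fibres, in the following form (see \cite[Ch.~I, \S\S7, 8, 10]{Mumf99}).

\begin{theorem}\label{ag_th}
Let $\Omega$ be an irreducible complex algebraic variety, let $f:\Omega\to\CC^N$ be a morphism, and let $Z$ be the Euclidean closure of $f(\Omega)$. Then $Z$ is an irreducible algebraic set, and $Z\setminus f(\Omega)$ lies in an algebraic set of dimension less than $\dim Z$. If all nonempty fibres of $f$ have dimension $e$, then $\dim Z=\dim\Omega-e$.
\end{theorem}

\section{Orbit closures in terms of staircase forms}\label{stair_sec}

A \emph{shape} is a list $\sigma=((p_1,q_1),\dots,(p_t,q_t))$ of pairs of non-negative integers. We put $m_j=p_1+\cdots+p_j$ and $n_j=q_1+\cdots+q_j$, with $m_0=n_0=0$. Given \emph{nodes} $a=(a_1,\dots,a_t)\in\CCb^{\,t}$, let $\cS_\sigma(a)$ be the vector space of all $m_t\times n_t$ pencils
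\[
\begin{bmatrix}S_{11}&\cdots&S_{1t}\\ &\ddots&\vdots\\ 0&&S_{tt}\end{bmatrix},\qquad S_{jj}\text{ of size }p_j\times q_j,\qquad S_{jj}(a_j)=0 .
\]
Thus $S_{jj}$ is a constant matrix times $\la-a_j$, or times $1$ if $a_j=\infty$. No rank conditions are imposed. Let $\cT_\sigma(a)$ be the set of pencils equivalent to a member of $\cS_\sigma(a)$. Equivalently, $M=A+\la B$ lies in $\cT_\sigma(a)$ if and only if there are chains of subspaces $U_0\subseteq\cdots\subseteq U_t=\CC^{n_t}$ and $V_0\subseteq\cdots\subseteq V_t=\CC^{m_t}$, with $\dim U_j=n_j$ and $\dim V_j=m_j$, such that
\begin{equation}\label{chains}
AU_j\subseteq V_j,\qquad BU_j\subseteq V_j,\qquad M(a_j)U_j\subseteq V_{j-1}\qquad(1\leq j\leq t).
\end{equation}

These sets depend continuously on the nodes.

\begin{lemma}\label{limit_lem}
If $a^{(i)}\to a$ in $\CCb^{\,t}$, then $\cT_\sigma(a)$ is the set of limits of the convergent sequences $(M_i)$ with $M_i\in\cT_\sigma(a^{(i)})$. In particular, $\cT_\sigma(a)$ is closed.
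\end{lemma}
\begin{proof}
Let $M_i\to M$ with $M_i\in\cT_\sigma(a^{(i)})$. Orthonormal bases adapted to the chains \eqref{chains} give unitary matrices $X_i,Y_i$ with $X_iM_iY_i^{-1}\in\cS_\sigma(a^{(i)})$. Along a subsequence they converge to unitary matrices $X,Y$, and then $XMY^{-1}\in\cS_\sigma(a)$.

For the converse it is enough to approximate a member of $\cS_\sigma(a)$. For large $i$, replace the factor $\la-a_j$ of its $j$th diagonal block by $\la-a_j^{(i)}$ or, if $a_j=\infty$, the factor $1$ by $1-\la/a_j^{(i)}$.
\end{proof}

We now attach a shape to a pencil $L$ with $r(L)=(r_0,r_1,\dots)$ and $\ell(L)=(\ell_0,\ell_1,\dots)$. Take an integer $h\geq1$ larger than all its minimal indices. Arrange the nonzero entries of all the lists $W(\mu,L)$, $\mu\in\Lambda(L)$, in a single list $w_1\geq\cdots\geq w_u$, and let $\mu_j$ be the eigenvalue from which $w_j$ comes. For $\psi:\CCb\to\CCb$ and $\nu\in\CCb$, set
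\begin{align*}
\sigma(L)&=\big((r_1,r_0),\dots,(r_h,r_{h-1}),\ (w_1,w_1),\dots,(w_u,w_u),\ (\ell_{h-1},\ell_h),\dots,(\ell_0,\ell_1)\big),\\
a(\psi,\nu)&=\big(\underbrace{\nu,\dots,\nu}_{h},\ \psi(\mu_1),\dots,\psi(\mu_u),\ \underbrace{\nu,\dots,\nu}_{h}\big).
\end{align*}
Note that the shape does not depend on $\psi$.

\begin{lemma}\label{orbit_lem}
For every pencil $L$, every map $\psi:\CCb\to\CCb$, and every $\nu\in\CCb\setminus\psi(\Lambda(L))$,
\[
\overline\orb_\psi(L)=\cT_{\sigma(L)}(a(\psi,\nu)).
\]
\end{lemma}
\begin{proof}
Call a pencil $M$ \emph{generic} for $\cS_\sigma(a)$ if $\orb(M)$ contains a nonempty Zariski open subset of $\cS_\sigma(a)$. In that case $\orb(M)$ is a dense subset of the closed set $\cT_\sigma(a)$. So it suffices to prove that a pencil in $\orb_\psi(L)$ is generic for $\cS_{\sigma(L)}(a(\psi,\nu))$.

\textbf{Step 1: deflation.} Given $M=A+\la B$ and $b\in\CCb$, let $U=\ker M(b)$ and $V=AU+BU$, and put $q=\dim U$ and $p=\dim V$. Extending bases of $U$ and $V$, we get
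\begin{equation}\label{deflation}
M\sim\begin{bmatrix}M_{11}&*\\0&M'\end{bmatrix},\qquad M_{11}\text{ of size }p\times q,\qquad M_{11}(b)=0.
\end{equation}
We say that the \emph{deflation} of $M$ at $b$ has size $(p,q)$ and leaves $M'$. Since $M'$ is the pencil induced on the quotients by $U$ and $V$, the size and the orbit of $M'$ can be computed block by block from the KCF of $M$. Each $J_k(b)$ becomes $J_{k-1}(b)$ and, by (K1), each $R_k$ becomes $R_{k-1}$, except that $J_1(b)$ and $R_0$ disappear. The other blocks are injective at $b$ and do not change. Moreover, $q$ is the total number of blocks $J_k(b)$ and $R_k$ in $M$, and $q-p$ is the number of blocks $R_0$. These two counts tell us how many blocks of each kind have disappeared. Hence $b$, $(p,q)$, and the orbit of $M'$ determine the orbit of $M$.

\textbf{Step 2: if $M'$ is generic for $\cS_{\sigma'}(a')$, then $M$ is generic for $\cS:=\cS_{((p,q),\sigma')}(b,a')$.} Write the members of $\cS$ as $S=\left[\begin{smallmatrix}S_{11}&*\\0&S'\end{smallmatrix}\right]$, and consider two conditions:
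\begin{itemize}
\item the columns of $S(b)$ after the first $q$ are linearly independent, and the columns of the two coefficients of $S_{11}$ together span $\CC^p$;
\item $S'\sim M'$.
\end{itemize}
The first is Zariski open. It holds for the right-hand side of \eqref{deflation}, which belongs to $\cS$ if we choose the bases so that $M'\in\cS_{\sigma'}(a')$. The second holds on a nonempty Zariski open set by hypothesis. So both hold on a nonempty Zariski open subset of the vector space $\cS$. For $S$ in this subset, the deflation at $b$ has size $(p,q)$ and leaves $S'\sim M'$. By Step 1, $S\sim M$.

\textbf{Step 3: conclusion.} Let $L_{\rm left}$ be the sum of the blocks $R_k^\top$ of $L$. By Step 1, $h$ deflations at $\nu$ reduce $L_{\rm left}^\top$ to the $0\times0$ pencil, and their sizes are $(\ell_1,\ell_0),\dots,(\ell_h,\ell_{h-1})$. By Step 2, starting from the empty shape, $L_{\rm left}^\top$ is generic for the space with this shape and all nodes equal to $\nu$. Now transpose, and reverse the order of the block rows and block columns. It follows that $L_{\rm left}$ is generic for the space given by the last $h$ pairs of $\sigma(L)$ and the nodes $\nu,\dots,\nu$.

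Take $M\in\orb_\psi(L)$ and deflate it successively at the first $h+u$ nodes of $a(\psi,\nu)$. As $\nu\notin\Lambda(M)$, the first $h$ deflations remove the blocks $R_k$ and nothing else, and their sizes are $(r_1,r_0),\dots,(r_h,r_{h-1})$. From then on, a deflation at $\mu$ deletes the first entry $w$ of the current Weyr characteristic at $\mu$, and has size $(w,w)$. The nonzero entries of $W(\mu,M)$ are, in order, the $w_j$ with $\psi(\mu_j)=\mu$. So the next $u$ deflations have sizes $(w_1,w_1),\dots,(w_u,w_u)$, and they leave a pencil equivalent to $L_{\rm left}$. Applying Step 2 once for each of these $h+u$ deflations finishes the proof.
\end{proof}

The next lemma is the heart of the argument. It says that the eigenvalues of any pencil in $\cT_\sigma(a)$, generic or not, may be relabelled, provided that the nodes are relabelled in the same way.

\begin{lemma}\label{relabel_lem}
Let $\varphi$ be a bijection of $\CCb$, and put $\varphi(a)=(\varphi(a_1),\dots,\varphi(a_t))$. If $M\in\cT_\sigma(a)$, then $\orb_\varphi(M)\subseteq\cT_\sigma(\varphi(a))$.
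\end{lemma}
\begin{proof}
We first claim that $M'\oplus M''\in\cT_\sigma(a)$ if and only if $M'\in\cT_{\sigma'}(a)$ and $M''\in\cT_{\sigma''}(a)$ for some shapes with entrywise sum $\sigma'+\sigma''=\sigma$. For the ``if'' part, take direct sums of the chains. For the converse, let $U_j,V_j$ satisfy \eqref{chains} for $M'\oplus M''$. The matrices in \eqref{chains} are block diagonal. Therefore the intersections of $U_j,V_j$ with the first summands satisfy \eqref{chains} for $M'$, and their projections onto the second summands satisfy \eqref{chains} for $M''$. The dimensions add up by the rank-nullity theorem, and the claim follows.

By the claim, applied at the nodes $a$ and then at the nodes $\varphi(a)$, we may assume that $M$ is a single Kronecker block.

\textbf{Case 1: $M=R_k$ or $M=R_k^\top$.} Here $\orb_\varphi(M)=\orb(M)$. The nonempty set $E=\{b\in\CCb^{\,t}:M\in\cT_\sigma(b)\}$ is closed by Lemma \ref{limit_lem}. It is also open. Indeed, if $b^{(i)}\to b\in E$, the same lemma gives $M_i\in\cT_\sigma(b^{(i)})$ with $M_i\to M$. By (K1), for large $i$ we have $M_i\sim M$, and so $b^{(i)}\in E$. Since $\CCb^{\,t}$ is connected, $E=\CCb^{\,t}$, and in particular $\varphi(a)\in E$.

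\textbf{Case 2: $M=J_k(\mu)$.} Let $\delta_j=\dim\ker M(a_j)$, which is $1$ if $a_j=\mu$ and $0$ otherwise. Then $M\in\cT_\sigma(a)$ if and only if
\begin{equation}\label{jordan}
n_j\leq m_j\qquad\text{and}\qquad n_j-\delta_j\leq m_{j-1}\qquad(1\leq j\leq t).
\end{equation}
Necessity follows by taking dimensions in \eqref{chains}, since $M(z)$ is invertible for $z\neq\mu$. For sufficiency, let $U_j$ and $V_j$ be spanned by the first $n_j$ and the first $m_j$ coordinate vectors, and use that $M$ is upper triangular and $M(\mu)$ is strictly upper triangular. The conditions \eqref{jordan} do not change when $\mu$ and $a$ are replaced by $\varphi(\mu)$ and $\varphi(a)$. Hence $J_k(\varphi(\mu))\in\cT_\sigma(\varphi(a))$.
\end{proof}

\section{Main results}\label{main_sec}

\subsection{Closures and dimensions of bundles of matrix pencils}

We begin by deducing from Section \ref{stair_sec} the description of bundle closures first obtained in \cite{DD23}.

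\begin{proposition}\label{union_prop}
For every pencil $L$,
\begin{equation}\label{coalescence}
\overline\cB(L)=\bigcup_{\psi:\CCb\to\CCb}\overline\orb_\psi(L).
\end{equation}
Moreover, if $M\in\overline\cB(L)$, then $\cB(M)\subseteq\overline\cB(L)$.
\end{proposition}
\begin{proof}
Suppose that bijections $\varphi_i$ of $\CCb$ converge on $\Lambda(L)$ to a map $\psi$. Choose $\nu$ outside the countable set $\psi(\Lambda(L))\cup\bigcup_i\varphi_i(\Lambda(L))$. Then $a(\varphi_i,\nu)\to a(\psi,\nu)$. By Lemmas \ref{limit_lem} and \ref{orbit_lem}, $\overline\orb_\psi(L)$ is the set of limits of the convergent sequences $M_i\in\overline\orb_{\varphi_i}(L)$. Every map $\psi$ is a limit of bijections on the finite set $\Lambda(L)$, which gives the inclusion $\supseteq$ in \eqref{coalescence}. Every sequence of bijections has a subsequence that converges on $\Lambda(L)$, which gives the inclusion $\subseteq$.

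Now let $M\in\overline\orb_\psi(L)=\cT_{\sigma(L)}(a(\psi,\nu))$, with $\nu\notin\psi(\Lambda(L))$, and let $\varphi$ be a bijection. Then $\varphi(\nu)\notin\varphi(\psi(\Lambda(L)))$, so Lemmas \ref{relabel_lem} and \ref{orbit_lem} give
\[
\orb_\varphi(M)\subseteq\cT_{\sigma(L)}\big(a(\varphi\circ\psi,\varphi(\nu))\big)=\overline\orb_{\varphi\circ\psi}(L)\subseteq\overline\cB(L).\qedhere
\]
\end{proof}

The next result is independent of Section \ref{stair_sec}. It takes the place of the codimension formula and of the case analysis in \cite[\S\S3 and 4.1]{DDKP}.

\begin{proposition}\label{dim_prop}
For every pencil $L$, the set $\overline\cB(L)$ is an irreducible algebraic set whose dimension is the number $\dim\cB(L)$ in \eqref{dimdef}. The set $\overline\cB(L)\setminus\cB(L)$ lies in an algebraic set of smaller dimension.
\end{proposition}
\begin{proof}
We first show that the stabilizers in $G$ of all pencils in $\cB(L)$ have the same dimension $e$. The stabilizer of a KCF $M=\bigoplus_iK_i$ is a nonempty open subset of the vector space $\{(X,Y):XM=MY\}$. This space is the direct sum, over all pairs $(i,j)$, of the solution spaces of the equations
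\[
X_{ij}K_j=K_iY_{ij}.
\]
Such a solution space is unchanged if the same operation (K2) is applied to $K_i$ and $K_j$, and its dimension is unchanged if they are replaced by equivalent pencils. The two blocks involve at most two eigenvalues, and a M\"obius transformation can take any two distinct points to any other two. So the dimension depends on the eigenvalues of $K_i$ and $K_j$, if any, only through whether they coincide. This proves the assertion, and $\dim\orb(L)=\dim G-e$.

Let $s=\#\Lambda(L)$, and let $D\subseteq\CC^s$ be the set of points with distinct coordinates (a single point if $s=0$). For $z\in D$, let $L_z$ be the KCF of $L$ with its eigenvalues, taken in a fixed order, replaced by $z_1,\dots,z_s$. Consider the morphism
\[
f:G\times D\to\POL_1^{m\times n},\qquad f(g,z)=g\cdot L_z,
\]
whose domain is irreducible. Its image consists of the pencils in $\cB(L)$ without an infinite eigenvalue. The image is dense in $\cB(L)$, because by (K2) it contains $A+\la(B+\varepsilon A)$ for any $A+\la B\in\cB(L)$ and all small $\varepsilon\neq0$.

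If $f(g,z)=M$, then $z$ is one of the finitely many orderings of $\Lambda(M)$, and for each $z$ that occurs, $g$ ranges over a coset of the stabilizer of $L_z$. So every nonempty fibre has dimension $e$. The statement now follows from Theorem \ref{ag_th}, since $\dim(G\times D)-e=\dim\orb(L)+s$.
\end{proof}

\begin{theorem}\label{pencil_th}
For every complex $m\times n$ pencil $L$ there are finitely many $m\times n$ pencils $L_1=L,L_2,\dots,L_k$, with pairwise disjoint bundles, such that
\[
\overline\cB(L)=\cB(L_1)\cup\cdots\cup\cB(L_k).
\]
For $i\geq2$ we have $\overline\cB(L_i)\subsetneq\overline\cB(L)$ and $\dim\cB(L_i)<\dim\cB(L)$.
\end{theorem}
\begin{proof}
The bundles form a finite partition of the space of pencils, so Proposition \ref{union_prop} gives the decomposition. For $i\geq2$ we have $\cB(L_i)\subseteq\overline\cB(L)\setminus\cB(L)$. By Proposition \ref{dim_prop} for $L$, the closure $\overline\cB(L_i)$ lies in an algebraic set of dimension less than $\dim\cB(L)$, so it is a proper subset of $\overline\cB(L)$. By the same proposition for $L_i$, the dimension of $\overline\cB(L_i)$ is $\dim\cB(L_i)$, and the inequality follows.
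\end{proof}

\subsection{Closures and dimensions of bundles of matrix polynomials}

In the next lemma, $G$ is the group that acts on pencils of the size of $\cC_P$, and $c$ is the map in \eqref{preimages}.

\begin{lemma}\label{transfer_lem}
Let $d\geq2$. Then $c^{-1}(\overline Z)=\overline{c^{-1}(Z)}$ for every $G$-invariant set $Z$ of pencils. Moreover, for every $P\in\POL_d^{m\times n}$, the orbit $\orb(P)$ is a submanifold with $\codim\orb(P)=\codim\orb(\cC_P)$.
\end{lemma}
\begin{proof}
We show that the map $\Phi(g,Q)=g\cdot\cC_Q$, defined on $G\times\POL_d^{m\times n}$, is a submersion. By equivariance it suffices to check this when $g$ is the identity. With the notation of \eqref{companion}, the derivative there in the direction $(X,Y,\dot Q)$, for $X=\left[\begin{smallmatrix}0&X_1\\0&X_2\end{smallmatrix}\right]$, is
\[
X\cC_Q-\cC_QY+\begin{bmatrix}F_{\dot Q}\\0\end{bmatrix}
=\begin{bmatrix}X_1K+F_{\dot Q}-F_QY\\ X_2K-KY\end{bmatrix}.
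\]
The orbit of $R_{d-1}$ is open, so its tangent space, formed by the pencils $X'R_{d-1}-R_{d-1}Y'$, contains all $(d-1)\times d$ pencils. Taking Kronecker products with $n\times n$ matrices and adding, we see that $X_2$ and $Y$ can be chosen to make the lower block any given pencil. Next, $X_1K+F_{\dot Q}$ can be made any given $m\times dn$ pencil. Indeed, the leading coefficient of $K$ is $[\,0\ \ I_{(d-1)n}\,]$, so $X_1$ adjusts the coefficient of $\la$ in the last $d-1$ block columns, and $\dot Q$ adjusts everything else. Thus the derivative is onto.

In particular, $\Phi$ is continuous and open, so $\Phi^{-1}(\overline Z)=\overline{\Phi^{-1}(Z)}$. As $Z$ and $\overline Z$ are invariant, this reads $G\times c^{-1}(\overline Z)=G\times\overline{c^{-1}(Z)}$. The surjectivity of the derivative also says that $c$ is transversal to every $G$-orbit. Hence $\orb(P)=c^{-1}(\orb(\cC_P))$ is a submanifold of the same codimension as $\orb(\cC_P)$.
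\end{proof}

\begin{theorem}\label{poly_th}
Let $P$ be a complex $m\times n$ matrix polynomial of grade $d$.
\begin{itemize}
\item[\rm(a)] There are finitely many $P_1=P,P_2,\dots,P_k\in\POL_d^{m\times n}$, with pairwise disjoint bundles, such that
\[
\overline\cB(P)=\cB(P_1)\cup\cdots\cup\cB(P_k).
\]
For $i\geq2$ we have $\overline\cB(P_i)\subsetneq\overline\cB(P)$ and $\dim\cB(P_i)<\dim\cB(P)$.
\item[\rm(b)] For $Q\in\POL_d^{m\times n}$, the inclusion $\overline\cB(Q)\subseteq\overline\cB(P)$ holds if and only if $Q\in\overline\orb_\psi(P)$ for some map $\psi:\CCb\to\CCb$.
\end{itemize}
\end{theorem}
\begin{proof}
For $d=0$, orbits and bundles are the sets of matrices of a fixed rank $\rho$, which have dimension $\rho(m+n-\rho)$, and both statements are elementary. For $d=1$ they follow from Theorem \ref{pencil_th} and Proposition \ref{union_prop}. Let $d\geq2$. By \eqref{dimdef}, \eqref{preimages}, and Lemma \ref{transfer_lem}, every $P\in\POL_d^{m\times n}$ satisfies
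\begin{equation}\label{transfer}
\overline\cB(P)=c^{-1}(\overline\cB(\cC_P)),\qquad
\overline\orb_\psi(P)=c^{-1}(\overline\orb_\psi(\cC_P)),\qquad
\codim\cB(P)=\codim\cB(\cC_P).
\end{equation}

(a) Apply $c^{-1}$ to the decomposition of $\overline\cB(\cC_P)$ in Theorem \ref{pencil_th}. Each bundle with nonempty preimage has the form $\cB(\cC_{P_i})$, and its preimage is $\cB(P_i)$. This gives the decomposition, and the last identity in \eqref{transfer} gives the dimension inequality. If $\overline\cB(P_i)=\overline\cB(P)$ for some $i\geq2$, the same argument applied to $P_i$ would give $\dim\cB(P)<\dim\cB(P_i)$, a contradiction.

(b) By (a), the inclusion is equivalent to $Q\in\overline\cB(P)$. Applying $c^{-1}$ to \eqref{coalescence} with $L=\cC_P$, and using \eqref{transfer}, we get $\overline\cB(P)=\bigcup_\psi\overline\orb_\psi(P)$.
\end{proof}

We end with a small case in which eigenvalues appear in the limit.

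\begin{example}
The $2\times3$ pencil $L=R_2$ has no eigenvalues, and $\cB(L)=\orb(L)$ is open, of dimension $12$. Omitting the pairs $(0,0)$, its shape is $((1,1),(1,1),(0,1))$. With $\nu=\infty$, Lemma \ref{orbit_lem} says that $\overline\cB(L)$ consists of the pencils equivalent to
\[
\begin{bmatrix}\alpha&*&*\\0&\beta&*\end{bmatrix},
\]
where $\alpha,\beta\in\CC$ and each $*$ has degree at most $1$. One of them is
\[
M=\begin{bmatrix}0&\la-x&0\\0&0&\la-y\end{bmatrix}=R_0\oplus J_1(x)\oplus J_1(y),\qquad x\neq y .
\]
Here $\dim\orb(M)=8$ and $\dim\cB(M)=10$. The inequality $\dim\orb(M)<\dim\orb(L)$ alone would not show that the loss of dimension outweighs the two new eigenvalues. Proposition \ref{dim_prop} does, because it identifies $\dim\orb(M)+2$ as the dimension of a proper algebraic subset of $\overline\cB(L)$.
\end{example}

\section{Conclusions and open questions}\label{conclusions_sec}

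We have reproved the theorems of \cite{DDKP} on bundle closures of complex, unstructured matrix pencils and matrix polynomials, together with the description of bundle closures from \cite{DD23} on which they depend. A single staircase shape describes the whole closure of a bundle of pencils, and coalescence of eigenvalues corresponds to the coincidence of nodes. The explicit codimension formula of \cite[\S3]{DDKP} is neither used nor reproved here.

The corresponding questions for structured pencils and polynomials are raised in \cite[\S5]{DDKP}, and we have not addressed them. A natural first step would be to find a version of Lemma \ref{relabel_lem} for congruence. In that setting the two chains in \eqref{chains} are tied to each other, and the splitting along a direct sum would have to respect this.

\end{document}
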